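# A Short Proof of the Expansions for Marked and Weighted Empirical Processes of Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Berenguer-Rico and Nielsen (2017) state two uniform expansions for marked and weighted empirical distribution functions of residuals. Their setting has i.i.d. innovations, predictable weights and regressors, smooth marks, and normalized estimation errors of order $n^{1/4-\eta}$ with $0<\eta\le1/4$. We give a short, self-contained treatment of both expansions.

The first says that estimation errors have a negligible effect on the martingale part. We derive it from one partition of the parameter set and the inequality $e^x\le1+x+x^2$ for $|x|\le1$. The assumptions are weaker than the original ones. In particular, the marks need moments of some order above two instead of four.

The second linearizes the compensator. Under the assumptions as printed, we prove it for $\eta=1/4$ and show that it can fail for every $\eta<1/4$: the original proof uses a derivative bound that was not assumed. We prove the expansion for all $\eta$ under an additional condition which follows from that bound and is necessary when the weights equal one.

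## 1 Introduction

Statistics computed after the removal of outliers involve two sets of estimates. In a regression $y_i=x_i'\beta+\varepsilon_i$, preliminary residuals $\tilde\varepsilon_i$ and a scale estimate $\tilde\sigma$ determine which observations are kept. A second fit gives the residuals $\hat\varepsilon_i$ and the scale $\hat\sigma$ that enter the statistic. This leads to sums of the form

$$n^{-1}\sum_{i=1}^n w_{in}\,m(\hat\varepsilon_i/\hat\sigma)\,1_{(\tilde\varepsilon_i\le\tilde\sigma c)},\tag{1.1}$$

with weights $w_{in}$ and a possibly unbounded mark function $m$. Unit marks were studied in [12], and marks that are powers of the innovations in [3, 9, 10, 11]. Berenguer-Rico and Nielsen [4, Theorem 2.1] allow general smooth marks, with estimation error in both the mark and the indicator. Their motivation is testing for normality, see also [5]. That theorem is the subject of this paper.

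The difficult part of the theorem is a uniform bound for a family of martingales. In [4] it is approached through iterated exponential inequalities, whose error bounds grow in proportion to the number of martingales. The grids must therefore be coarse, and the errors in location, scale and mark are each handled separately. The argument takes two martingale theorems and nine lemmas.

Our proof uses the fact that, once the mark is linearized, all the martingales have a common envelope. A single event of high probability then makes all their increments small. On that event the number of martingales enters only through its logarithm, so any partition into polynomially many cells is affordable. We choose cells so small that a crude bound controls the variation within them, for all parameters at once. This takes two short lemmas, and otherwise only the mean value theorem and the inequalities of Markov and Hölder.

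One correction is needed. The second half of [4, Theorem 2.1], which concerns the compensator, is false as printed when the normalized estimation errors may diverge. We give a counterexample and determine the exact condition on the density and the mark that is missing. It is implied by the bound that the proof in [4] actually uses. The first half holds as printed.

The expansions are stated in §2. In §3 they are specialized to the assumptions of [4]. The Appendix holds the proofs.

## 2 Marked and Weighted Empirical Processes

### 2.1 Model and Notation

We use the framework of [4]. The regressors $x_i$ are $k$-vectors, normalized as $x_{in}=N'x_i$ by a non-random matrix $N$ depending on $n$. The weights are scalars or arrays of fixed dimension, and $\sigma>0$ is the scale of the innovations.

**Assumption 2.1.** *There is a filtration $\mathcal F_i$ for which $\varepsilon_i$ is $\mathcal F_i$-measurable and $x_i,w_{in}$ are $\mathcal F_{i-1}$-measurable. The variable $\varepsilon_i/\sigma$ is independent of $\mathcal F_{i-1}$ and has distribution function $\mathsf F$ with a positive, differentiable density $\mathsf f$.*

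The parameter $\theta=(a_1,b_1,a_m,b_m)\in\mathbb R^{2k+2}$ stands for the normalized errors in scale and regression coefficients. Subscript $1$ refers to the indicator and subscript $m$ to the mark. The sum (1.1) and its compensator become

$$\mathsf F_n^{w,m}(\theta,c)=n^{-1}\sum_{i=1}^n w_{in}\,m\Big(\frac{\varepsilon_i-x_{in}'b_m}{\sigma+n^{-1/2}a_m}\Big)1_{(\varepsilon_i\le\sigma c+n^{-1/2}a_1c+x_{in}'b_1)},\tag{2.1}$$

$$\overline{\mathsf F}_n^{w,m}(\theta,c)=n^{-1}\sum_{i=1}^n w_{in}\,\mathsf E_{i-1}\Big\{m\Big(\frac{\varepsilon_i-x_{in}'b_m}{\sigma+n^{-1/2}a_m}\Big)1_{(\varepsilon_i\le\sigma c+n^{-1/2}a_1c+x_{in}'b_1)}\Big\}.\tag{2.2}$$

Here $\mathsf E_{i-1}$ is expectation given $\mathcal F_{i-1}$, computed by integrating $\varepsilon_i/\sigma$ against $\mathsf f$. The empirical process is

$$\mathbb F_n^{w,m}(\theta,c)=n^{1/2}\{\mathsf F_n^{w,m}(\theta,c)-\overline{\mathsf F}_n^{w,m}(\theta,c)\}.\tag{2.3}$$

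Dots denote derivatives. Put $g=m\mathsf f$ and $s_{ji}(u)=\sigma^{-1}(n^{-1/2}a_ju+x_{in}'b_j)$ for $j=1,m$. The bias term of [4] can then be written as

$$\mathcal B_n^{w,m}(\theta,c)=n^{-1/2}\sum_{i=1}^n w_{in}\Big\{s_{1i}(c)g(c)-\int_{-\infty}^c s_{mi}(u)\dot m(u)\mathsf f(u)\,du\Big\}.\tag{2.4}$$

### 2.2 Asymptotic expansions

We begin with the martingale part.

**Assumption 2.2.** *Let $0\le\kappa<\eta\le1/4$ and $p>2$. The mark $m$ is differentiable, and $M(u)=|m(u)|+(1+|u|)|\dot m(u)|$. Suppose:*

*(i) density and mark:*

- *(a) moments: $\int M^p(u)\mathsf f(u)du<\infty$;*
- *(b) boundedness: $\sup_u(1+|u|)\mathsf f(u)<\infty$;*
- *(c) local Lipschitz: there are $\omega>0$ and a function $\mathring m\ge0$ with $\int(1+u^2)\mathring m(u)\mathsf f(u)du<\infty$ such that $|\dot m(v)-\dot m(u)|\le|v-u|\mathring m(u)$ whenever $|v-u|\le\omega(1+|u|)$;*

*(ii) regressors: $\max_{1\le i\le n}|x_{in}|=\mathrm O_{\mathsf P}(n^{\kappa-1/2})$;*

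*(iii) weights: $\mathsf E\sum_{i=1}^n|w_{in}|^p=\mathrm O(n)$.*

**Theorem 2.1.** *Under Assumptions 2.1 and 2.2, for every $B>0$,*

$$\sup_{|\theta|\le Bn^{1/4-\eta}}\ \sup_{c\in\mathbb R}\,|\mathbb F_n^{w,m}(\theta,c)-\mathbb F_n^{w,m}(0,c)|=\mathrm o_{\mathsf P}(1).\tag{2.5}$$

The expansion of the compensator also requires some smoothness of $g$.

**Assumption 2.3.** *Let $\nu=(1-4\eta)/(1+4\eta)$, so that $0\le\nu<1$. Suppose:*

*(i) boundedness: $\sup_u(1+u^2)|\dot m(u)|\mathsf f(u)<\infty$ and $\sup_u|\dot g(u)|<\infty$;*

*(ii) rescaling: $\Delta(\alpha)=\sup_c|c|\,|g(c+\alpha c)-g(c)|$ is $\mathrm o(|\alpha|^\nu)$ as $\alpha\to0$.*

**Theorem 2.2.** *Suppose Assumptions 2.1, 2.2 and 2.3(i).*

*(a) If Assumption 2.3(ii) holds then, for every $B>0$,*

$$\sup_{|\theta|\le Bn^{1/4-\eta}}\ \sup_{c\in\mathbb R}\,\big|n^{1/2}\{\overline{\mathsf F}_n^{w,m}(\theta,c)-\overline{\mathsf F}_n^{w,m}(0,c)\}-\mathcal B_n^{w,m}(\theta,c)\big|=\mathrm o_{\mathsf P}(1).\tag{2.6}$$

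*(b) Conversely, if (2.6) holds for every $B>0$ with $w_{in}=1$, then Assumption 2.3(ii) holds.*

**Remark 1.** For unit marks, [12] combine chaining with the inequality of Freedman [8]. For unbounded marks, [11] iterate the inequality of Bercu and Touati [2], and [4] iterate its refinement by Delyon [7]. The iteration serves to control the total quadratic variation. When estimation errors diverge, the number of moments required in [11], and in the recent instrumental variables analysis [9], increases with the dimension of the regressors. The present proof never uses the total quadratic variation, and any $p>2$ suffices in every dimension.

**Remark 2.** The ingredients of the proof have precedents. Combining a grid of polynomial size with an exponential bound is the method of Bahadur [1]. Lemma A.1 is a bound of Freedman's type. Its proof uses a product of quadratic factors, a device found in [6], [13] and [14, §10.5]. The truncation of the regressors and the linearization of the mark follow [4]. The simplification comes from applying these tools to the whole parameter at once, on cells built from shifted quantiles.

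**Remark 3.** Let $m(u)=u^r$ for an integer $r\ge1$, and let $\mathsf f$ be a $t$ density with $d$ degrees of freedom. Assumptions 2.2(i) and 2.3 hold when $d>2r$. The moment condition of [4] requires $d>4r$.

## 3 The Expansions under the Original Assumptions

The hypotheses of [4, Theorem 2.1] are Assumption 2.1 and the following restatement of their Assumption 2.2.

**Assumption 3.1.** *Let $0\le\kappa<\eta\le1/4$ and let $m$ be differentiable. Assumptions 2.2(ic) and 2.2(ii) hold, and $\mathsf E\sum_{i=1}^n|w_{in}|^{2+\omega}=\mathrm O(n)$ for some $\omega>0$. With $\tilde m(u)$ equal to each of $m(u)$, $\dot m(u)$ and $u\dot m(u)$, the functions $h_{\tilde m}=(1+\tilde m^4)\mathsf f$ satisfy:*

*(a) moments: $h_{\tilde m}$ is integrable;*

*(b) boundedness: $|u|h_m(u)$, $\dot h_{\tilde m}(u)$ and $(1+u^2)\dot m(u)\mathsf f(u)$ are bounded;*

*(c) smoothness: for some $C$, $h_{\tilde m}(u)\le Ch_{\tilde m}(v)$ whenever $v$ lies between $0$ and $u$.*

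The proof in [4, §A.7, Part B, item 2] also uses

$$\sup_u\,(1+u^2)\,|\dot m(u)\mathsf f(u)+m(u)\dot{\mathsf f}(u)|<\infty.\tag{3.1}$$

It attributes this to the last bound in (b), which covers only the first of the two summands. Presumably (3.1) was meant to be assumed.

**Corollary 3.1.** *Suppose Assumptions 2.1 and 3.1.*

*(a) The expansion (2.5) holds for every $B>0$.*

*(b) The expansion (2.6) holds for every $B>0$ and all admissible weights if and only if Assumption 2.3(ii) holds.*

*(c) Assumption 2.3(ii) holds if $\eta=1/4$. Under (3.1) it holds for every $\eta$.*

For $\eta<1/4$ the additional condition is not automatic.

**Example 1.** Let $\eta<1/4$, so that $\nu>0$. Take $m=1$, $x_i=w_{in}=1$, $N=n^{-1/2}$ and

$$\mathsf f(u)=A(2+\cos u)(1+u^2)^{-(1+\nu)/2},$$

where $A$ is a normalizing constant. Then $\dot m=0$, both $u\mathsf f(u)$ and $\dot{\mathsf f}(u)$ are bounded, and $\mathsf f(u)\le3\mathsf f(v)$ for $|v|\le|u|$. Hence Assumption 3.1 holds. Let $c\to\infty$ through multiples of $2\pi$ and put $\alpha=\pi/c$. Then

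$$\Delta(\alpha)\ge c\{\mathsf f(c)-\mathsf f(c+\pi)\}\ge2Ac(1+c^2)^{-(1+\nu)/2}\sim2A(\alpha/\pi)^\nu.$$

Thus Assumption 2.3(ii) fails, and by Theorem 2.2(b) so does (2.6).

## A Proofs

### A.1 The Setup

We treat array weights entry by entry, so $w_{in}$ is scalar. Dividing $\varepsilon_i$, $\theta$ and $B$ by $\sigma$, we take $\sigma=1$. Write

$$\rho=Bn^{1/4-\eta},\qquad\delta=n^{-1/4-(\eta-\kappa)/2},\qquad\text{so that}\quad\delta^2=\mathrm o(n^{-1/2}).$$

Throughout, $n$ is large and "uniformly" refers to $|\theta|\le\rho$ and $c\in\mathbb R$. Constants $C$ are non-random and do not depend on $n,i,\theta,c$. Assumption 2.2(iii) gives $\mathsf E\sum_i(|w_{in}|+w_{in}^2)=\mathrm O(n)$.

By Assumption 2.2(ii), $\rho\max_i|x_{in}|=\mathrm o_{\mathsf P}(\delta)$. Replace $x_{in}$ by zero whenever $\rho|x_{in}|>\delta$, leaving the weights as they are. The new regressors are $\mathcal F_{i-1}$-measurable and, with probability tending to one, they all equal the old ones. We may therefore assume that, for $j=1,m$ and $|\theta|\le\rho$,

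$$|x_{in}|\le1,\qquad|n^{-1/2}a_j|\le\delta,\qquad|x_{in}'b_j|\le\delta,\qquad|s_{ji}(u)|\le\delta(1+|u|).\tag{A.1}$$

Let $c_i^*=c+s_{1i}(c)$ be the perturbed cut-off, and let $J_i$ be the closed interval with end points $c$ and $c_i^*$. Its length is at most $\delta(1+|c|)$, so $1+|u|\ge(1+|c|)/2$ on $J_i$. Hence

$$\int_{J_i}\frac{du}{1+|u|}\le2\delta.\tag{A.2}$$

### A.2 A martingale inequality

**Lemma A.1.** *For each $n$, let $X_{\ell i}$, $1\le\ell\le L$, $1\le i\le n$, be square integrable and $\mathcal F_i$-measurable, where $L$ is non-random and $\log L=\mathrm O(\log n)$. Suppose that, for some $\gamma>0$,*

$$\max_{\ell,i}|X_{\ell i}|=\mathrm O_{\mathsf P}(n^{-\gamma}),\qquad V=\max_\ell\sum_{i=1}^n\mathsf E_{i-1}X_{\ell i}^2=\mathrm O_{\mathsf P}(n^{-\gamma}).$$

*Then $\max_\ell|\sum_{i=1}^n(X_{\ell i}-\mathsf E_{i-1}X_{\ell i})|=\mathrm o_{\mathsf P}(1)$.*

**Proof of Lemma A.1:** Let $\lambda=n^{\gamma/2}$ and $\psi(x)=1+x+x^2>0$. By successive conditioning, the positive variables

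$$\Pi_\ell=\prod_{i=1}^n\frac{\psi(\lambda X_{\ell i})}{\mathsf E_{i-1}\psi(\lambda X_{\ell i})}$$

have mean one. Markov's inequality and the first assumption show that, with probability tending to one, $\sum_\ell\Pi_\ell\le nL$ and $\lambda\max_{\ell,i}|X_{\ell i}|\le1$.

On this event each numerator is at least $\exp(\lambda X_{\ell i})$, because $\psi(x)\ge e^x$ for $|x|\le1$. Each denominator is at most $\exp(\lambda\mathsf E_{i-1}X_{\ell i}+\lambda^2\mathsf E_{i-1}X_{\ell i}^2)$, because $1+y\le e^y$. Taking logarithms in $\Pi_\ell\le nL$ gives, for all $\ell$,

$$\sum_{i=1}^n(X_{\ell i}-\mathsf E_{i-1}X_{\ell i})\le\lambda^{-1}\log(nL)+\lambda V=\mathrm o_{\mathsf P}(1).$$

The same argument applies to $-X_{\ell i}$. □

### A.3 Linearizing the mark

Both expansions reduce to statements about

$$z_i(\theta,c)=\{m(\varepsilon_i)-s_{mi}(\varepsilon_i)\dot m(\varepsilon_i)\}1_{(\varepsilon_i\le c_i^*)}-m(\varepsilon_i)1_{(\varepsilon_i\le c)}.\tag{A.3}$$

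**Lemma A.2.** *Under Assumptions 2.1 and 2.2, in the setup of §A.1, we have uniformly*

$$\begin{aligned}n^{1/2}\{\mathsf F_n^{w,m}(\theta,c)-\mathsf F_n^{w,m}(0,c)\}&=n^{-1/2}\textstyle\sum_{i=1}^nw_{in}z_i(\theta,c)+\mathrm o_{\mathsf P}(1),\\ n^{1/2}\{\overline{\mathsf F}_n^{w,m}(\theta,c)-\overline{\mathsf F}_n^{w,m}(0,c)\}&=n^{-1/2}\textstyle\sum_{i=1}^nw_{in}\mathsf E_{i-1}z_i(\theta,c)+\mathrm o_{\mathsf P}(1).\end{aligned}$$

**Proof of Lemma A.2:** When $\varepsilon_i=u$, the mark in (2.1) is evaluated at $v=u-s_{mi}(u)/(1+n^{-1/2}a_m)$. By (A.1),

$$|v-u|\le2\delta(1+|u|),\qquad|v-u+s_{mi}(u)|\le2\delta^2(1+|u|).$$

Once $2\delta\le\omega$, the mean value theorem and Assumption 2.2(ic) give

$$|m(v)-m(u)+s_{mi}(u)\dot m(u)|\le(v-u)^2\mathring m(u)+|v-u+s_{mi}(u)|\,|\dot m(u)|\le\delta^2Q(u),$$

where $Q(u)=4(1+|u|)^2\mathring m(u)+2M(u)$ is integrable against $\mathsf f$. In particular, the expectations in (2.2) exist. For all $\theta,c$, both remainders in the lemma are bounded in absolute value by $n^{-1/2}\delta^2\sum_i|w_{in}|\{Q(\varepsilon_i)+\mathsf EQ(\varepsilon_i)\}$. Since $w_{in}$ and $\varepsilon_i$ are independent, this has expectation $\mathrm O(n^{1/2}\delta^2)=\mathrm o(1)$. □

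### A.4 Proof of Theorem 2.1

Write $z_i=z_i(\theta,c)$. By Lemma A.2 it suffices to show that $\sum_iw_{in}(z_i-\mathsf E_{i-1}z_i)=\mathrm o_{\mathsf P}(n^{1/2})$ uniformly.

**1. *Size of the summands.*** Let $0<\tau\le1$, and let $J$ be a union of at most two intervals with $\mathcal F_{i-1}$-measurable end points and $\int_J\mathsf f\le C\tau$. Hölder's inequality and Assumption 2.2(ia) give

$$\mathsf E_{i-1}\big[M^q(\varepsilon_i)\{\tau+1_{(\varepsilon_i\in J)}\}^q\big]\le C\tau^{1-q/p},\qquad q=1,2.\tag{A.4}$$

From (A.1) and (A.3) we have both $|z_i|\le M(\varepsilon_i)$ and $|z_i|\le M(\varepsilon_i)\{\delta+1_{(\varepsilon_i\in J_i)}\}$. Moreover, $\int_{J_i}\mathsf f\le C\delta$ by (A.2) and Assumption 2.2(ib). Thus

$$\mathsf E_{i-1}z_i^2\le C\delta^{1-2/p}.\tag{A.5}$$

**2. *Intervals that stay small when shifted.*** Cut the real line at the points $\mathsf F^{-1}(r/n)+j/n$, for integers $0<r<n$ and $|j|\le n$. This partitions it into at most $2n^2$ intervals. Let $I$ be one of them. For $|j|\le n$, the interior of $I+j/n$ contains no quantile $\mathsf F^{-1}(r/n)$, so $\int_{I+j/n}\mathsf f\le1/n$.

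For $|t|\le1$ define the interval $I(t)=I+[t-1/n,\,t+1/n]$. It is contained in some $I+j/n$, $|j|\le n$, extended by $2/n$ at each end. Therefore

$$\int_{I(t)}\mathsf f\le(1+4\sup\mathsf f)/n.\tag{A.6}$$

**3. *Cells.*** Partition the ball $|\theta|\le\rho$ into $\mathrm O\{(n\rho)^{2k+2}\}$ pieces of diameter at most $1/n$. Classify the points $(\theta,c)$ according to the piece containing $\theta$, the interval containing $c$, and the interval containing $(1+n^{-1/2}a_1)c$. This gives $L$ non-empty, non-random cells, with $\log L=\mathrm O(\log n)$. For cell $\ell$, call the two intervals $I_\ell$ and $\tilde I_\ell$, fix a point $(\theta^\ell,c^\ell)$ in the cell, and let $z_{\ell i}=z_i(\theta^\ell,c^\ell)$.

Let $(\theta,c)$ range over cell $\ell$. Then $c$ stays in $I_\ell$. Since $|x_{in}|\le1$, the cut-off $c_i^*=(1+n^{-1/2}a_1)c+x_{in}'b_1$ stays in $\tilde I_\ell(x_{in}'b_1^\ell)$. Both indicators in (A.3) are therefore constant on the cell unless $\varepsilon_i$ lies in

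$$K_{\ell i}=I_\ell\cup\tilde I_\ell(x_{in}'b_1^\ell).$$

Further, $s_{mi}(u)$ varies by at most $(1+|u|)/n$ on the cell. Using $|z_i|\le M(\varepsilon_i)$ when $\varepsilon_i\in K_{\ell i}$, we get, throughout the cell,

$$|z_i-z_{\ell i}|\le d_{\ell i}=2M(\varepsilon_i)\{n^{-1}+1_{(\varepsilon_i\in K_{\ell i})}\}.\tag{A.7}$$

As $|x_{in}'b_1^\ell|\le1$, (A.6) gives $\int_{K_{\ell i}}\mathsf f\le C/n$. Hence, by (A.4), for all $\ell$,

$$\mathsf E_{i-1}d_{\ell i}\le Cn^{1/p-1},\qquad\mathsf E_{i-1}d_{\ell i}^2\le Cn^{2/p-1}\le C\delta^{1-2/p}.\tag{A.8}$$

**4. *Conclusion.*** On cell $\ell$, (A.7) implies

$$\begin{aligned}\Big|\sum_iw_{in}(z_i-\mathsf E_{i-1}z_i)\Big|\le{}&\Big|\sum_iw_{in}(z_{\ell i}-\mathsf E_{i-1}z_{\ell i})\Big|+\sum_i|w_{in}|(d_{\ell i}-\mathsf E_{i-1}d_{\ell i})\\&+2\sum_i|w_{in}|\mathsf E_{i-1}d_{\ell i}.\end{aligned}$$

By (A.8), the last term is $\mathrm O_{\mathsf P}(n^{1/p})=\mathrm o_{\mathsf P}(n^{1/2})$, uniformly in $\ell$.

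For the other two terms, apply Lemma A.1 to the $2L$ sequences $n^{-1/2}w_{in}z_{\ell i}$ and $n^{-1/2}|w_{in}|d_{\ell i}$. All their entries are bounded in absolute value by

$$4n^{-1/2}\Big\{\sum_i|w_{in}|^pM^p(\varepsilon_i)\Big\}^{1/p}=\mathrm O_{\mathsf P}(n^{1/p-1/2}),$$

since the sum has expectation $\mathrm O(n)$ by independence and Assumption 2.2(ia, iii). By (A.5) and (A.8),

$$V\le C\delta^{1-2/p}\,n^{-1}\sum_iw_{in}^2=\mathrm O_{\mathsf P}(\delta^{1-2/p}).$$

As $\delta\le n^{-1/4}$, the lemma applies with $\gamma=(1-2/p)/4$. Both terms are therefore $\mathrm o_{\mathsf P}(n^{1/2})$, uniformly in $\ell$. □

### A.5 Proof of Theorem 2.2

Both parts use the identity $(1/4+\eta)(1+\nu)=1/2$.

**(a) *Sufficiency.*** By (A.3), $\mathsf E_{i-1}z_i$ differs from the expression in braces in (2.4) by

$$\int_c^{c_i^*}\{g(u)-g(c)\}\,du-\int_c^{c_i^*}s_{mi}(u)\dot m(u)\mathsf f(u)\,du.$$

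In view of Lemma A.2 and $\sum_i|w_{in}|=\mathrm O_{\mathsf P}(n)$, it is enough to show that both integrals are $\mathrm o(n^{-1/2})$, uniformly in $i,\theta,c$.

The second integrand is bounded by $C\delta/(1+|u|)$, by (A.1) and Assumption 2.3(i). By (A.2) its integral is $\mathrm O(\delta^2)$.

For the first integral let $\alpha_n=Bn^{-1/4-\eta}$, so that $|c_i^*-c|\le\alpha_n|c|+\delta$. If $\alpha_n|c|\le\delta$, then $|c_i^*-c|\le2\delta$, and the integral is $\mathrm O(\delta^2)$ because $\dot g$ is bounded. Otherwise $|c_i^*-c|\le2\alpha_n|c|$, so each $u\in J_i$ equals $c+\alpha c$ for some $|\alpha|\le2\alpha_n$. By Assumption 2.3(ii), the integral is then bounded by

$$2\alpha_n\sup_{|\alpha|\le2\alpha_n}\Delta(\alpha)=\mathrm o(\alpha_n^{1+\nu})=\mathrm o(n^{-1/2}).$$

**(b) *Necessity.*** Let $R(c,\alpha)=\int_c^{c+\alpha c}\{g(u)-g(c)\}du$. For $w_{in}=1$ and $\theta=(n^{1/2}\alpha,0,0,0)$, the difference in (2.6) equals $n^{1/2}R(c,\alpha)$. Taking $B=2$, we find that $R(c,\alpha)=\mathrm o(n^{-1/2})$ uniformly in $c$ and $|\alpha|\le2n^{-1/4-\eta}$. Now

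$$\alpha c\{g(c+\alpha c)-g(c)\}=R(c,\alpha)+R\{c+\alpha c,-\alpha/(1+\alpha)\}.$$

For $0<|\alpha|\le1/2$, let $n$ be the integer part of $|\alpha|^{-2(1+\nu)}$. Then $|\alpha|\le n^{-1/4-\eta}$, so the bound applies to both terms on the right. Hence $|\alpha|\Delta(\alpha)=\mathrm o(n^{-1/2})=\mathrm o(|\alpha|^{1+\nu})$ as $\alpha\to0$. □

### A.6 Proof of Corollary 3.1

**(a), (b).** Assumption 3.1 implies Assumption 2.2 with $p=\min(4,2+\omega)$. For condition (ib), note that $\mathsf f$ is continuous and $\mathsf f\le h_m$. Assumption 2.3(i) follows from Assumption 3.1(b) and the identity

$$\dot g=\frac{m}{1+m^4}\,\dot h_m+\frac{1-3m^4}{1+m^4}\,\dot m\,\mathsf f,$$

in which both fractions are bounded. Theorems 2.1 and 2.2 now give (a) and (b).

**(c).** Under (3.1), the mean value theorem gives $\Delta(\alpha)\le4|\alpha|\sup_uu^2|\dot g(u)|$ for $|\alpha|\le1/2$. This is $\mathrm o(|\alpha|^\nu)$ since $\nu<1$.

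If $\eta=1/4$, then $\nu=0$ and we need only $\Delta(\alpha)\to0$. The function $\phi(u)=ug(u)$ is continuous. By Assumption 3.1(a, c),

$$|\phi(u)|\le|u|h_m(u)\le2C\Big|\int_{u/2}^uh_m(v)\,dv\Big|\to0\qquad\text{as }|u|\to\infty.$$

Together with uniform continuity on compact sets, this shows that $\Delta(\alpha)=\sup_c|\phi(c+\alpha c)/(1+\alpha)-\phi(c)|$ tends to zero. □
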